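# Sharp Horizon-Free Convergence Bounds for Direct Training of SNNs with Surrogate Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

Direct training of Spiking Neural Networks (SNNs) combines a hard-threshold forward pass with a surrogate-gradient (SG) or local zeroth-order (LocalZO) backward pass. Wei, Man, Shi and Gu bounded the resulting discrete-spike loss through a threshold-tail functional. Their theorem needs either contractive dynamics or a one-step condition that costs an amplification factor exponential in the time horizon. We remove both conditions. For every strictly positive surrogate and every network gain $\kappa$, we determine the optimal amplification constant exactly. It is finite and independent of horizon, depth and width. For the ATan surrogate its square is at most $(1+\pi^2\kappa)/2$. This gives a last-iterate guarantee against the best discrete-spike loss in the Polyak–Łojasiewicz region. We prove that its error floor is optimal, including the constants. For ATan we also determine the worst-case floor, up to universal factors, for all values of the gain and the tail. Finally, we remove the Lipschitz assumption on the backward map for this surrogate.

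## 1 Introduction

SNNs communicate through binary events. This makes them cheap to run, but it also makes their training loss discontinuous. Direct training keeps the binary events in the forward pass and substitutes a derivative for the step function in the backward pass. SG uses a fixed substitute [2], and LocalZO uses a random one [3].

Wei et al. [1] gave a network-level guarantee for both methods. Let $F$ be the discrete-spike objective, $F_\delta$ its smoothed version, and $\bar W$ a minimizer of $F_\delta$ on a region where the Polyak–Łojasiewicz (PL) inequality holds with constant $\mu$. For a random iterate $W_R$ among the first $K$, their Theorem 1 gives

$$
\mathbb E F(W_R)-F(\bar W)\le O(K^{-1/2})+\frac{3\Gamma^2}{2\mu}\Lambda_\delta^2\bar{\mathcal T}+L_s\Lambda_\delta\sqrt{\bar{\mathcal T}}+|F(\bar W)-F_\delta(\bar W)|. \tag{1}
$$

Here $\bar{\mathcal T}$ is the average near-threshold mass, and $\Gamma$ and $L_s$ are Lipschitz constants of the backward map and the loss.

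The main restriction lies in the amplification factor $\Lambda_\delta$. Let $\kappa=L_hL_u$ be the peak surrogate slope times the Lipschitz constant of the potentials. If $\kappa<1$, then $\Lambda_\delta=(1-\kappa)^{-1}$. Otherwise [1] assumes that the potential error at time $t$ is at most $L_{\rm c}$ times the spike error at time $t-1$, and obtains $\Lambda_\delta=\sum_{t<T}(L_hL_{\rm c})^t$. This can be exponential in the horizon $T$. The assumption also forces the hard and smoothed potentials to agree at the first time step, which generally fails once there are two spiking layers.

We show that neither condition is needed. The peak slope is available only near the threshold, and the tail functional already charges for every node there. Balancing these two effects over the whole graph reduces the problem to a scalar one, whose value $\Lambda_\star$ is the exact worst-case amplification.

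Our contributions are the following.

- We prove a convergence bound for the discrete objective with $\Lambda_\delta$ replaced by $\Lambda_\star$, at every gain, depth and horizon (Theorem 1).
- For the ATan surrogate, used in the experiments of [1], we also eliminate $\Gamma$, which can itself be exponential in the size of the graph (Theorem 2).
- We prove matching lower bounds on the training error. They identify the constants for every positive surrogate, and the full dependence on gain and tail for ATan (Theorem 3).

## 2 Related Work

**Theory of hard-forward training.** The closest work is [1], from which we take the model, the smoothed reference objective and the tail functional. Gygax and Zenke [4] relate SG to stochastic differentiation, and Eilers et al. [5] study its kernel limit. Nicholson [6] proves convergence for a smoothed forward pass under a contraction assumption. Oh and Lee [7] compare spiking and rate networks uniformly in time through contraction, with depth-dependent constants for layered networks. Straight-through training has guarantees for planted two-layer models [8, 9] and wide randomly initialized rounded networks [10]. Udupi et al. [11] replace SG by a convex formulation. Those results use particular architectures or other algorithms, and do not give bounds of the form (1) for general spiking graphs.

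**Optimization and analytical tools.** Our descent step is that of Ajalloeian and Stich [12], with a standard PL stepsize schedule [13]. The resulting $O(1/K)$ transient is therefore not a new optimization result. Tightness of the bias floor for abstract gradient oracles is also discussed in [12]. Trading margin mass against disagreement resembles the comparison inequalities of Audibert and Tsybakov [14]. Attaining a static relaxation by repetition in time is an idea from the S-procedure [15]. We also use the resilience inequality for bounded variance [16], a Gaussian change of measure familiar from Rényi privacy [17], and Landau's classical interpolation argument.

## 3 Preliminaries

### 3.1 Spiking Neural Networks

The running example is the hard-reset leaky integrate-and-fire (LIF) network

$$
\begin{aligned}
X_l[t]&=f_l(S_{l-1}[t];W_l), & H_l[t]&=\beta V_l[t-1]+X_l[t],\\
S_l[t]&=h(H_l[t]-V_{\rm th}), & V_l[t]&=H_l[t](1-S_l[t]).
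\end{aligned}\tag{2}
$$

Here $h(u)=\mathbf 1\{u>0\}$, $\beta\in(0,1)$, $V_{\rm th}>0$, $V_l[0]=0$, and $S_0$ is the input.

### 3.2 Surrogate Derivatives and Local Zeroth-Order Estimation

A surrogate $g_\delta(u)=\delta^{-1}g_1(u/\delta)$ is a continuous, even, strictly positive probability density that is nondecreasing on $(-\infty,0]$. Its distribution function $h_\delta$ is the smoothed spike. We write $L_h=g_\delta(0)$ and $\Psi(a/\delta)=2h_\delta(-a)$ for $a\ge0$. The Gaussian and Sigmoid surrogates are the normal and logistic densities. The ATan surrogate has $h_\delta(u)=\frac12+\frac1\pi\arctan(\pi L_hu)$.

SG uses $g_\delta(u)$ as the derivative of a spike. Normalized LocalZO uses an unbiased estimate of $g_\delta(u)$, drawn independently at each node [1, 3].

## 4 Problem Setup

### 4.1 Notation and Update Rule

A sample $\xi$ is uniform on a finite training set, and $\|\cdot\|$ is the Euclidean or operator norm. Order the $M$ spiking nodes of the unrolled graph topologically. Given spikes $s\in[0,1]^M$, let $u(s,W;\xi)\in\mathbb R^M$ be the potentials minus the threshold. Thus $u_i$ depends on $s$ only through $s_1,\dots,s_{i-1}$. The map $u$ and the loss $\ell(s,W;\xi)$ are continuously differentiable.

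**Forward propagation.** The discrete and smoothed trajectories are defined recursively by
$$
s^{\rm d}=h(u^{\rm d}),\quad u^{\rm d}=u(s^{\rm d},W;\xi),\qquad s^{\rm s}=h_\delta(u^{\rm s}),\quad u^{\rm s}=u(s^{\rm s},W;\xi).
$$

**Backward propagation.** With $J_s=\partial_su$, $J_W=\partial_Wu$ and $D=\operatorname{diag}(g_\delta(u_i))$, all evaluated at $(s,W;\xi)$, backpropagation returns
$$
G_\delta(s,W;\xi)=\nabla_W\ell+J_W^\top D(I-J_s^\top D)^{-1}\nabla_s\ell. \tag{3}
$$

**Update rule.** Training iterates $W_{k+1}=W_k-\eta_k\hat g_k$. The direction $\hat g_k$ averages backward passes on the hard trajectory over $B$ independent samples and, for LocalZO, $m$ independent perturbations per sample. For both methods, a single pass has mean $G_\delta(s^{\rm d},W_k;\xi)$ given $W_k$ and $\xi$ [1, Proposition 1]. Let $\mathcal F_k$ be the history before step $k$.

### 4.2 Discrete Objective and Smooth Objective

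Set $F(W)=\mathbb E_\xi\ell(s^{\rm d},W;\xi)$ and $F_\delta(W)=\mathbb E_\xi\ell(s^{\rm s},W;\xi)$. By the chain rule, the bias of the update is
$$
b_k:=\mathbb E[\hat g_k\mid\mathcal F_k]-\nabla F_\delta(W_k)=\mathbb E_\xi\big[G_\delta(s^{\rm d},W_k;\xi)-G_\delta(s^{\rm s},W_k;\xi)\big]. \tag{4}
$$

### 4.3 Assumptions

As in [1], the iterates lie almost surely in a deterministic set $\mathcal U$.

**Assumption 1 (Smoothness).** The gradient $\nabla F_\delta$ is $L_\delta$-Lipschitz.

**Assumption 2 (Variance).** At every iterate, $G_\delta(s^{\rm d},W_k;\xi)$ has variance at most $\sigma_{\rm mb}^2$ over $\xi$. For each $\xi$, a single pass has variance at most $\sigma_{\rm sg}^2$ over the perturbations.

By the law of total variance, $\hat g_k$ then has conditional variance at most $\sigma^2:=\sigma_{\rm mb}^2/B+\sigma_{\rm sg}^2/(Bm)$.

**Assumption 3 (Graph regularity).** Each result specifies which of these conditions it uses. They are required for all samples.

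1. For $W\in\mathcal U$, the map $s\mapsto u(s,W;\xi)$ is $L_u$-Lipschitz, with $L_u>0$.
2. For $W\in\mathcal U$, we have $\|G_\delta(s^{\rm d},W;\xi)-G_\delta(s^{\rm s},W;\xi)\|\le\Gamma\|s^{\rm d}-s^{\rm s}\|$.
3. For all $s$ and all $W$ within distance $1$ of $\mathcal U$, we have $\|J_W\|\le L_w$, $\|\nabla_s\ell\|\le L_s$ and $\|\nabla_W\ell\|\le L_\ell$. On this set, $\nabla_W\ell$ is $L_\ell$-Lipschitz in $s$ and in $W$.

**Assumption 4 (Loss).** For $W\in\mathcal U$, the loss is $L_s$-Lipschitz in $s$.

**Assumption 5 (Restricted PL).** Some $\bar W$ minimizes $F_\delta$ on $\mathcal U$, and $\|\nabla F_\delta(W)\|^2\ge2\mu(F_\delta(W)-F_\delta(\bar W))$ on $\mathcal U$, with $\mu>0$.

Write $\kappa=L_hL_u$ and $\bar\kappa=\max\{1,\kappa\}$. We impose no upper bound on $\kappa$ and no finite-horizon condition. Assumption 3(2) concerns one pair of trajectories, whereas [1] assumes the inequality for all pairs. Assumption 3(3) is an alternative to it that involves no derivative through a spike.

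## 5 Main Theorem

### 5.1 Non-asymptotic Convergence for the Discrete Objective

The threshold tails of [1] are
$$
\psi_i=\Psi(|u_i^{\rm d}|/\delta),\qquad \tau=\sum_{i=1}^M\psi_i,\qquad \mathcal T_\delta(W)=\mathbb E_\xi\,\tau .
$$
For $y\ge0$, define
$$
\chi(y)=\inf\left\{\frac{\Psi(a/\delta)}{h_\delta(x)^2}:\ a\ge0,\ x\in\mathbb R,\ a+x\le\sqrt y\,h_\delta(x)\right\}.
$$
This is the least tail that one node must contribute per unit of squared spike error, when its potential error is at most $\sqrt y$ times its spike error. The amplification constant is given by the convex envelope of $\chi$:
$$
\Lambda_\star^{-2}=\inf\Big\{\sum_jp_j\chi(y_j):\ \sum_jp_jy_j\le L_u^2\Big\}, \tag{5}
$$
where $(p_j)$ ranges over finite probability vectors and $y_j\ge0$. It depends only on the surrogate shape and on $\kappa$. Appendix A shows that $\frac12\le\Lambda_\star<\infty$ and proves the following estimates.

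**Table 1: The optimal amplification constant.**

| Surrogate | Upper bound on $\Lambda_\star^2$ for all $\kappa$ | $\Lambda_\star^2$ as $\kappa\to\infty$ |
|---|---|---|
| ATan | $\frac12(1+\pi^2\kappa)$ | $(1+o(1))\,\pi^2\kappa/2$ |
| Sigmoid | $\frac12e^{4\kappa}$ | $e^{(4+o(1))\kappa}$ |
| Gaussian | $\frac12e^{\pi\kappa^2+\sqrt{2\pi}\kappa}$ | $e^{(\pi+o(1))\kappa^2}$ |

Small tails allow a further improvement. Fix $\theta>0$ such that $L_ug_\delta(x)\le\frac12$ whenever $h_\delta(x)\le\theta$. We take $\theta=1/(\pi\sqrt{2\kappa})$ for ATan and $\theta=1/(8\kappa)$ for Sigmoid. Define
$$
r(W;\xi)=\begin{cases}\min\{\Lambda_\star\sqrt\tau,\ \|\psi\|\},&\|\psi\|\le\theta,\\ \min\{\Lambda_\star\sqrt\tau,\ \sqrt M\},&\|\psi\|>\theta,\end{cases}
\qquad \mathcal R(W)=\mathbb E_\xi\, r(W;\xi).
$$
Finally, let $\Delta=F_\delta(W_0)-F_\delta(\bar W)$ and
$$
\omega(\kappa,\mathcal T)=\min\big\{\bar\kappa^{3/4}\mathcal T,\ \sqrt{\bar\kappa\mathcal T}\big\}.
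$$

**Theorem 1 (Convergence at every gain and horizon).** *Suppose Assumptions 1, 2, 3(1)–(2), 4 and 5 hold. Let $k_0=2\max\{1,L_\delta/\mu\}$ and $\eta_k=2/(\mu(k+k_0))$. For SG and LocalZO, every $K\ge1$ and every $W^\circ\in\mathcal U$,*
$$
\begin{aligned}
\mathbb EF(W_K)-F(W^\circ)\le{}&\underbrace{\frac{k_0^2\Delta}{K^2}}_{\mathcal E_{\rm opt}}+\underbrace{\frac{2L_\delta\sigma^2}{\mu^2K}}_{\mathcal E_{\rm var}}+\underbrace{\frac1{2\mu}\sum_{k<K}\alpha_k\,\mathbb E\big[(\Gamma\mathcal R(W_k))^2\big]}_{\mathcal E_{\rm bias}}\\
&+\underbrace{L_s\mathbb E\mathcal R(W_K)}_{\mathcal E_{\rm gap}}+\underbrace{L_s\mathcal R(W^\circ)}_{\mathcal E_{\rm ref}},
\end{aligned}\tag{6}
$$
*where the weights $\alpha_k=\frac{2(k+k_0-1)}{(K+k_0-1)(K+k_0-2)}$ sum to at most one. Moreover,*
$$
\mathcal R\le\Lambda_\star\sqrt{\mathcal T_\delta},\qquad
\mathcal R\le\max\Big\{1,\min\Big\{\frac{\Lambda_\star}{\sqrt\theta},\frac{\sqrt M}{\theta}\Big\}\Big\}\,\mathcal T_\delta. \tag{7}
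$$
*For ATan, $\mathcal R\le5\,\omega(\kappa,\mathcal T_\delta)$.*

*With a constant stepsize $\eta\le1/\max\{L_\delta,\mu\}$, (6) holds with $\alpha_k=\mu\eta(1-\mu\eta)^{K-1-k}$ and with $(1-\mu\eta)^K\Delta+L_\delta\eta\sigma^2/(2\mu)$ in place of its first two terms.*

In the contractive regime of [1], $\Lambda_\star\le\Lambda_\delta/2$. Under its finite-horizon condition, the bound $\Lambda_\star\sqrt\tau$ may also be evaluated with $L_{\rm c}$ in place of $L_u$. The proof of (6) uses $r$ only through $\|s^{\rm d}-s^{\rm s}\|\le r$. Any other valid bound can therefore be included in the minimum, including that of [1] when $T$ is small.

The constant $\Gamma$ may still grow with the graph. For ATan it can be removed.

**Theorem 2 (Convergence without a backward Lipschitz constant).** *For ATan, replace Assumption 3(2) by Assumption 3(3). Then Theorem 1 holds with $\Gamma\mathcal R(W)$ replaced by*
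$$
\mathcal B_1(W)=\mathbb E_\xi\Big[L_\ell r+\frac{2L_wL_s}{L_u}\big(e^{\pi^2\kappa r^2}-1\big)\Big].
$$
*At iterates with $\mathcal T_\delta\le1/(2\sqrt{\bar\kappa})$, one may use $\min\{\mathcal B_1,\mathcal B_2\}$ instead, where*
$$
\mathcal B_2=\Big[\sqrt2\,\bar\kappa^{1/4}(\sigma_{\rm mb}+L_\ell)+\sqrt{22\bar\kappa L_s(L_\delta+L_\ell)}\Big]\sqrt{\mathcal T_\delta}+L_s(16L_wL_h+11\bar\kappa)\,\mathcal T_\delta .
$$

For small tails, the entire residual is thus $O(\mathcal T_\delta)$, with a coefficient polynomially bounded in the remaining constants and $1/\mu$.

To state optimality, put
$$
\mathsf E(\varrho)=\frac{\Gamma^2\varrho^2}{2\mu}+2L_s\varrho .
$$
If $\mathcal T_\delta\le\mathcal T$ on $\mathcal U$, Theorem 1 with decreasing stepsizes gives
$$
\limsup_{K\to\infty}\mathbb EF(W_K)-\inf_{\mathcal U}F\le\mathsf E(\Lambda_\star\sqrt{\mathcal T}). \tag{8}
$$

**Theorem 3 (Optimality of the floor).** *Fix $L_u,\Gamma,L_s,\mu>0$. In each case below, there is an instance satisfying the assumptions of Theorem 1, with $\mathcal T_\delta\le\mathcal T$ everywhere, and a nonempty open set of initial points from which*
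$$
F(W_K)-F(\bar W)\ge\mathsf E(\varrho)
$$
*for SG and LocalZO, all $K$, all stepsizes and all batch sizes.*

*(a) For any surrogate and any $0<\Lambda<\Lambda_\star$, this holds for some $\mathcal T>0$ with $\varrho=\Lambda\sqrt{\mathcal T}$.*

*(b) For ATan, this holds for every $\mathcal T>0$ with $\varrho=\omega(\kappa,\mathcal T)/14$.*

In (a), $\mathcal T$ does not depend on $\Gamma$, $L_s$ or $\mu$, so either term of $\mathsf E$ can be made dominant. Hence neither coefficient in (8) can be lowered. By (b), the worst-case ATan floor lies between $\mathsf E(\omega/14)$ and $\mathsf E(5\omega)$ for all $\kappa$ and $\mathcal T$.

### 5.2 Proof Sketch

A large spike error requires either a small margin or a large potential error. The tail controls the first possibility. The second is limited by $\|u^{\rm d}-u^{\rm s}\|\le L_u\|s^{\rm d}-s^{\rm s}\|$. Averaging the single-node tradeoff, with weights proportional to squared spike errors, gives (5) without unrolling the dynamics. Biased descent then gives Theorem 1.

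For Theorem 2, a Gronwall argument bounds the backward pass by the sum of the slopes actually encountered. Variance and smoothness control the remaining rare samples. For Theorem 3, we repeat a nearly optimal layer many times and choose a loss that turns its trajectory error into training error.

## 6 Framework for Analyzing Convergence of the Discrete Objective

### 6.1 Biased Descent for the Smoothed Objective

**Proposition 1 (after [12, 13]).** *Under Assumptions 1, 2 and 5, for either stepsize rule in Theorem 1,*
$$
\mathbb EF_\delta(W_K)-F_\delta(\bar W)\le\mathcal E_{\rm opt}+\mathcal E_{\rm var}+\frac1{2\mu}\sum_{k<K}\alpha_k\mathbb E\|b_k\|^2 .
$$

### 6.2 Tail Control of the Trajectory Discrepancy

The next result is the main step.

**Proposition 2 (Exact amplification).** *Under Assumption 3(1), $\|s^{\rm d}-s^{\rm s}\|\le\Lambda_\star\sqrt\tau$. For every $0<\Lambda<\Lambda_\star$, some layered network with affine synapses satisfies Assumption 3(1) and has $\|s^{\rm d}-s^{\rm s}\|>\Lambda\sqrt\tau$.*

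In these extremal networks, an initial error starts a cascade that sustains itself. A sufficiently small tail cannot start one.

**Proposition 3 (Small tails).** *Under Assumption 3(1), if $\|\psi\|\le\theta$, then $\|s^{\rm d}-s^{\rm s}\|\le\|\psi\|$.*

For hard-reset neurons, $L_u$ depends on the range of the membrane potentials. The following version avoids that dependence.

**Proposition 4 (LIF networks).** *In (2), suppose every $f_l$ is $L_{\rm syn}$-Lipschitz in its spike argument. For ATan, at every depth, width, horizon and input,*
$$
\|s^{\rm d}-s^{\rm s}\|^2\le\|s^{\rm d}-s^{\rm s}\|_1\le C_{\rm LIF}\,\tau,\qquad C_{\rm LIF}=\frac{1+\pi^2L_h(L_{\rm syn}+\beta V_{\rm th})}{2(1-\beta)} .
$$

For these networks, (6) therefore holds with $r=\min\{C_{\rm LIF}\tau,\sqrt{C_{\rm LIF}\tau}\}$, without Assumption 3(1).

### 6.3 Systematic Bias and Consistency Gap

**Proposition 5.** *Under Assumptions 3(1) and 4, $|F-F_\delta|\le L_s\mathcal R$ on $\mathcal U$. If Assumption 3(2) also holds, then $\|b_k\|\le\Gamma\mathcal R(W_k)$.*

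**Proposition 6.** *Under the assumptions of Theorem 2, $\|b_k\|\le\mathcal B_1(W_k)$. If $\mathcal T_\delta(W_k)\le1/(2\sqrt{\bar\kappa})$, then also $\|b_k\|\le\mathcal B_2(W_k)$.*

All proofs are in Appendices A–F.

## 7 Examples

**Long horizons.** For ATan with $L_hL_{\rm c}=\kappa=2$ and $T=32$, the factor in (1) is $2^{32}-1$, while $\Lambda_\star<3.3$. For LIF networks with $\beta=\frac12$, $L_h=V_{\rm th}=1$ and $L_{\rm syn}=2$, we have $\sqrt{C_{\rm LIF}}<5.1$ at every network size.

**Narrow surrogates.** Take ATan under Assumption 3(1) and 3(3), and suppose all hard margins at $W$ are at least $\gamma>0$. By (10) below, $\|\psi\|\le2\sqrt M/(\pi^2L_h\gamma)$. Once $L_h\ge ML_u/\gamma^2$, this is at most $\theta$. Using $e^y-1\le2y$ on $[0,\frac12]$ gives
$$
\mathcal R\le\frac{\sqrt M}{4L_h\gamma},\qquad \mathcal B_1\le\frac{L_\ell\sqrt M}{4L_h\gamma}+\frac{2L_wL_sM}{L_h\gamma^2}.
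$$
Both are $O(\delta)$ for the whole network. At the same point, the finite-horizon quantity $\Lambda_\delta\sqrt{\mathcal T_\delta}$ has order $\delta^{3/2-T}$ and diverges for $T\ge2$.

**The exponential in $\mathcal B_1$.** Take ATan, $u_1=W\in\mathbb R$, $u_{i+1}=L_us_i$ and $\ell=L_ss_M$. At $W=0$, all hard potentials are at threshold. Hence $\tau=M$ and the SG direction is $L_sL_h\kappa^{M-1}$. On the smoothed trajectory, $u_i^{\rm s}\ge L_u/2$ for $i\ge2$, so $L_ug_\delta(u_i^{\rm s})\le\kappa/(1+\pi^2\kappa^2/4)<1$. The bias is therefore at least $L_sL_h(\kappa^{\tau-1}-1)$. For $\kappa>1$, a bias bound using only Assumption 3(1) and 3(3) must grow exponentially in the tail.

## 8 Conclusion

The threshold tail controls the trajectory mismatch of direct training without contraction and without a factor depending on the horizon. The resulting floor (8) is optimal under the stated assumptions.

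The guarantee still assumes smoothness and a PL region containing the iterates, and these constants can depend on the architecture. The lower bounds use fixed synapses and a constructed loss, so they concern the assumption class rather than typical networks. Large tails also remain uninformative. At the per-node values of $0.11$–$0.27$ reported in [1], the ATan estimate in Table 1 is no better than $\sqrt M$ once $\kappa\ge2$. By Proposition 2, improving on $\Lambda_\star$ requires information beyond the surrogate and the gain.

## A Technical Preliminaries

### A.1 Nodewise Coordinates

For any $u,v\in\mathbb R^M$, set $a_i=|u_i|$, $\psi_i=\Psi(a_i/\delta)$, $\tau=\sum_i\psi_i$ and $e_i=|h(u_i)-h_\delta(u_i+v_i)|$. Let $x_i=u_i+v_i$ if $u_i\le0$, and $x_i=-(u_i+v_i)$ otherwise. Since $1-h_\delta(x)=h_\delta(-x)$,
$$
e_i=h_\delta(x_i)\in(0,1),\qquad \psi_i=2h_\delta(-a_i),\qquad a_i+x_i\le|v_i|. \tag{9}
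$$
Unless stated otherwise, $u=u^{\rm d}$ and $v=u^{\rm s}-u^{\rm d}$. Then $e_i=|s_i^{\rm d}-s_i^{\rm s}|$, and Assumption 3(1) gives $\|v\|\le L_u\|e\|$.

For ATan, $g_\delta=L_h\sin^2(\pi h_\delta)$ and $h_\delta(-a)=\pi^{-1}\arctan(1/(\pi L_ha))$ for $a>0$. Therefore
$$
g_\delta\le\pi^2L_hh_\delta^2,\qquad \frac1{h_\delta(x-w)}\le\frac1{h_\delta(x)}+\pi^2L_hw,\qquad a\,h_\delta(-a)\le\frac1{\pi^2L_h} \tag{10}
$$
for $a,w\ge0$. The second inequality follows by integrating the first. For Sigmoid, $g_\delta\le4L_hh_\delta$. These slope bounds justify the stated choices of $\theta$. In general, $\theta$ exists because $g_\delta(x)\to0$ as $x\to-\infty$.

**Lemma 1.** *For ATan, suppose $|v_i|\le c+\bar v_i$ for all $i$, where $c\ge0$ and $\|\bar v\|\le L\|e\|$. Then*
$$
\|e\|^2\le\|e\|_1\le\tfrac12\big(1+\pi^2L_h(c+L)\big)\tau .
$$

*Proof.* By (9), (10) and $e_i\le1$,
$$
\psi_i/2\ge h_\delta(x_i-|v_i|)\ge\frac{e_i}{1+\pi^2L_h|v_i|}.
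$$
Two applications of Cauchy–Schwarz give
$$
\|e\|_1^2\le\frac\tau2\sum_ie_i(1+\pi^2L_h|v_i|)\le\frac\tau2\Big[(1+\pi^2L_hc)\|e\|_1+\pi^2L_hL\|e\|^2\Big].
$$
Use $\|e\|^2\le\|e\|_1$ and divide by $\|e\|_1$. ∎

### A.2 Evaluation of the Amplification Constant

**Finiteness.** The pair $a=x=0$ gives $\chi(0)\le4$, so $\Lambda_\star\ge\frac12$. For $t>0$, any pair feasible for $\chi(t^2)$ satisfies
$$
\Psi(a/\delta)\ge2h_\delta(x-t\,h_\delta(x)). \tag{11}
$$
Choose $x_0<0$ with $g_\delta(x_0)\le1/(2t)$. If $x\le x_0$, the right side is at least $h_\delta(x)$. Otherwise it is at least $2h_\delta(x_0-t)$. Thus $\chi(t^2)>0$.

Every mixture in (5) puts weight at least $\frac12$ on $y_j\le2L_u^2$. Since $\chi$ is nonincreasing, $\Lambda_\star^{-2}\ge\chi(2L_u^2)/2>0$.

**Upper bounds.** Suppose $\varphi$ is convex and nonincreasing, and
$$
h_\delta(x-t\,h_\delta(x))\ge\varphi(t^2)h_\delta(x)^2\qquad(x\in\mathbb R,\ t\ge0).
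$$
Then (11) and Jensen's inequality give $\Lambda_\star^2\le1/(2\varphi(L_u^2))$. For ATan, (10) allows $\varphi(y)=(1+\pi^2L_h\sqrt y)^{-1}$. For Sigmoid, $(\log h_\delta)'\le4L_h$ allows $\varphi(y)=e^{-4L_h\sqrt y}$.

For the Gaussian, rescale to $\delta=1$, so that $h_\delta=\Phi$ and $L_u=\sqrt{2\pi}\kappa$. For standard normal $Z$, $w>0$ and $q>1$, Hölder's inequality gives
$$
\Phi(x)=\mathbb E\big[\mathbf 1\{Z\le x-w\}e^{-wZ-w^2/2}\big]\le\Phi(x-w)^{1-1/q}e^{(q-1)w^2/2}.
$$
Write $\Phi(x)=e^{-b^2}$ and $\Phi(x-w)=e^{-z^2}$ with $b,z>0$. If $z>w/\sqrt2$, the choice $q=\sqrt2z/w$ yields $b\ge z-w/\sqrt2$. That inequality is trivial otherwise. With $w=te^{-b^2}$,
$$
z^2-2b^2\le\sqrt2\,be^{-b^2}t+t^2/2\le t+t^2/2 .
$$
So $\varphi(y)=e^{-y/2-\sqrt y}$ is allowed. All three choices of $\varphi$ are convex and nonincreasing.

**Asymptotics.** Fix $\delta=1$ and let $L_u\to\infty$. Take $x=\sqrt{L_u}$ and $a=L_uh_1(x)-x=(1-o(1))L_u$. Then
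$$
\Lambda_\star^2\ge1/\chi(L_u^2)\ge(1-o(1))/\Psi(a).
$$
The respective tail bounds $\Psi(a)\le2/(\pi^2L_ha)$, $\Psi(a)\le2e^{-4L_ha}$ and $\Psi(a)\le2e^{-\pi L_h^2a^2}$ complete Table 1. ∎

## B Proof of Proposition 1

Write $d_k=\nabla F_\delta(W_k)$. Smoothness and $\eta_k\le1/L_\delta$ give
$$
\begin{aligned}
\mathbb E[F_\delta(W_{k+1})\mid\mathcal F_k]-F_\delta(W_k)
&\le-\eta_k\langle d_k,d_k+b_k\rangle+\frac{\eta_k}2\|d_k+b_k\|^2+\frac{L_\delta\eta_k^2\sigma^2}2\\
&=-\frac{\eta_k}2\|d_k\|^2+\frac{\eta_k}2\|b_k\|^2+\frac{L_\delta\eta_k^2\sigma^2}2 .
\end{aligned}
$$
For $\Delta_k=\mathbb EF_\delta(W_k)-F_\delta(\bar W)$, the PL inequality implies
$$
\Delta_{k+1}\le(1-\mu\eta_k)\Delta_k+\frac{\eta_k}2\mathbb E\|b_k\|^2+\frac{L_\delta\eta_k^2\sigma^2}2 .
$$
Unrolling proves the constant-step statement. For decreasing steps, let $P_k=(k+k_0-1)(k+k_0-2)$. Multiplying by $P_{k+1}$ gives
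$$
P_{k+1}\Delta_{k+1}\le P_k\Delta_k+\frac{k+k_0-1}{\mu}\mathbb E\|b_k\|^2+\frac{2L_\delta\sigma^2}{\mu^2}.
$$
Sum over $k<K$, and use $P_0\le k_0^2$ and $P_K\ge K^2$. The weights sum to $1-P_0/P_K\le1$. ∎

## C Proofs of the Trajectory Bounds

### C.1 Proof of Proposition 2

**Upper bound.** Put $p_i=e_i^2/\|e\|^2$ and $y_i=v_i^2/e_i^2$. Then $\sum_ip_iy_i=\|v\|^2/\|e\|^2\le L_u^2$. By (9), $(a_i,x_i)$ is feasible for $\chi(y_i)$, so $\psi_i\ge e_i^2\chi(y_i)$. Hence
$$
\tau\ge\|e\|^2\sum_ip_i\chi(y_i)\ge\Lambda_\star^{-2}\|e\|^2 .
$$
Only $\|v\|\le L_u\|e\|$ was used. Squaring and summing the finite-horizon condition of [1] gives this inequality with $L_{\rm c}$.

**A nearly optimal layer.** Let $\Lambda<\Lambda_\star$. By (5), there are finitely many weights $p_j$ and pairs $(a_j,x_j)$ with $a_j\ge0$ such that
$$
\sum_jp_j\frac{(a_j+x_j)_+^2}{h_\delta(x_j)^2}<L_u^2,\qquad \sum_jp_j\frac{\Psi(a_j/\delta)}{h_\delta(x_j)^2}<\Lambda^{-2}.
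$$
The first inequality is made strict by mixing in a small weight on $(0,0)$.

Form vectors $\bar a,\bar x$ from $\lceil Np_j/h_\delta(x_j)^2\rceil$ copies of each pair. Set $\bar e=h_\delta(\bar x)$, $\bar v=(\bar a+\bar x)_+$ and $\bar\tau=\sum_i\Psi(\bar a_i/\delta)$. As $N\to\infty$, $\|\bar e\|^2/N\to1$, while $\|\bar v\|^2/N$ and $\bar\tau/N$ tend to the two sums above. For large $N$, therefore,
$$
\|\bar v\|\le L_u\|\bar e\|,\qquad \Lambda^2\bar\tau<\|\bar e\|^2 .
$$

**Repeating the layer.** Layer $0$ has $N_0\ge4\|\bar e\|^2$ nodes with $u^{(0)}=0$. Define
$$
u^{(1)}=-\bar a+\frac2{N_0}\bar v\,\mathbf 1^\top s^{(0)},\qquad u^{(t+1)}=-\bar a+\frac{\bar v\,\bar e^\top s^{(t)}}{\|\bar e\|^2}\quad(1\le t<T).
$$
Each weight matrix has norm at most $L_u$ and reads a different layer. So Assumption 3(1) holds.

The hard network is silent and has $\tau=N_0+T\bar\tau$. In the smoothed network, $s^{(0)}=\frac12\mathbf 1$ and $u^{(1)}=-\bar a+\bar v\ge\bar x$. All weights are nonnegative, so induction gives $s^{(t)}\ge\bar e$ coordinatewise for $t\ge1$. Thus $\|e\|^2\ge T\|\bar e\|^2>\Lambda^2\tau$ for large $T$. ∎

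If $\kappa<1$, every network satisfies $\|e\|\le\|\psi\|/2+\kappa\|e\|$ by (9). Since $\|\psi\|^2\le\tau$, optimality gives $\Lambda_\star\le1/(2(1-\kappa))$, as stated after Theorem 1.

Positivity of the surrogate is necessary for a bound at every gain. If $g_\delta$ is supported in $[-b,b]$ and $L_u\ge2b$, the construction with $\bar a=\bar x=b$ has $\tau=N_0$ and $\|e\|^2\ge T$.

### C.2 Proof of Proposition 3

Apply Assumption 3(1) to $s^{\rm d}$ and the vector $(s^{\rm s}_{<j},s^{\rm d}_{\ge j})$. The ordering of the nodes gives $\|v_{\le j}\|\le L_u\|e_{<j}\|$.

Let $\rho=\|\psi\|\in(0,\theta]$ and $f(x)=\min\{h_\delta(x),\rho\}$. This function is nondecreasing and $1/(2L_u)$-Lipschitz. By (9), $f(x_i)\le\psi_i/2+|v_i|/(2L_u)$.

Suppose $\|e_{<j}\|<\rho$, which holds for $j=1$. Then
$$
\|(f(x_i))_{i\le j}\|\le\frac\rho2+\frac{\|e_{<j}\|}2<\rho .
$$
Each $f(x_i)$ with $i\le j$ is therefore below $\rho$, and so equals $e_i$. Thus $\|e_{\le j}\|<\rho$. Induction finishes the proof. ∎

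### C.3 Proof of Proposition 4

Fix a neuron and a time. Let $u$ and $y$ be its hard and smoothed potentials minus $V_{\rm th}$. The potentials after reset are
$$
\begin{aligned}
V^{\rm d}&=V_{\rm th}(1-h(u))+\min\{u,0\},\\
V^{\rm s}&=V_{\rm th}(1-h_\delta(y))+\min\{y,0\}+|y|h_\delta(-|y|).
\end{aligned}
$$
By (10), the last term is at most $1/(\pi^2L_h)$. With $v[0]=e[0]=0$, it follows that
$$
|v[t]|\le\beta|v[t-1]|+\frac{\beta}{\pi^2L_h}+q[t],\qquad q[t]=\beta V_{\rm th}e[t-1]+|X^{\rm s}[t]-X^{\rm d}[t]| .
$$
Stacking over neurons and times gives $\|q\|\le(\beta V_{\rm th}+L_{\rm syn})\|e\|$.

Set $\bar v[t]=\sum_{j<t}\beta^jq[t-j]$. Then $\|\bar v\|\le\|q\|/(1-\beta)$ by the triangle inequality. Unrolling shows that Lemma 1 applies with
$$
c=\frac{\beta}{(1-\beta)\pi^2L_h},\qquad L=\frac{L_{\rm syn}+\beta V_{\rm th}}{1-\beta}.
$$
Its constant is $C_{\rm LIF}$. ∎

## D Proofs of the Bias and Consistency Bounds

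### D.1 Proof of Proposition 5

Propositions 2 and 3, together with $\|e\|\le\sqrt M$, give $\|e\|\le r$. Apply Assumption 4 and average over $\xi$ to bound $|F-F_\delta|$. Apply Assumption 3(2) in (4) to bound $\|b_k\|$. ∎

### D.2 Proof of Proposition 6

Fix $W=W_k$, and write $\mathcal T=\mathcal T_\delta(W)$ and $\Xi(s)=G_\delta(s,W;\xi)-\nabla_W\ell(s,W;\xi)$.

**Backward Gronwall bound.** By (3), $\Xi(s)=J_W^\top z$, where $z=D(\nabla_s\ell+J_s^\top z)$. The matrix $J_s$ is strictly lower triangular, with entries at most $L_u$ in absolute value.

Set $Z_i=L_s+L_u\sum_{j\ge i}|z_j|$. Then $|z_i|\le g_\delta(u_i)Z_{i+1}$, and so $Z_i\le(1+L_ug_\delta(u_i))Z_{i+1}$. Since $Z_{M+1}=L_s$,
$$
\|\Xi(s)\|\le L_w\|z\|_1\le\frac{L_wL_s}{L_u}\Big[\exp\Big(L_u\sum_ig_\delta(u_i)\Big)-1\Big]. \tag{12}
$$
By (9), (10) and evenness of $g_\delta$, the exponent is at most $\pi^2\kappa\|e\|^2$ at $s^{\rm s}$ and at most $\pi^2\kappa\|\psi\|^2/4$ at $s^{\rm d}$. We have $\|e\|\le r$. We also have $\|\psi\|/2\le r$, because $\Lambda_\star\ge\frac12$ and $\|\psi\|^2\le\tau\le M$. The two values of $\nabla_W\ell$ differ by at most $L_\ell r$. Thus (4) gives $\|b_k\|\le\mathcal B_1$.

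For the second bound, assume $\mathcal T\le1/(2\sqrt{\bar\kappa})$. Freeze the hard spikes at $W$ and define
$$
E(W')=F_\delta(W')-\mathbb E_\xi\ell(s^{\rm d}(W;\xi),W';\xi).
$$
Then $b_k=\mathbb E_\xi\Xi(s^{\rm d})-\nabla E(W)$. We bound the two terms separately.

**Hard trajectory.** Let $Q=\{\tau\le\bar\kappa^{-1/2}\}$. Markov's inequality gives $p:=\mathbb P(Q^c)\le\sqrt{\bar\kappa}\,\mathcal T\le\frac12$. Since $e^{\pi^2y/4}-1\le11y$ on $[0,1]$, (12) gives
$$
\|\Xi(s^{\rm d})\|\le11L_wL_sL_h\tau^2\le11L_wL_sL_h\tau\quad\text{on }Q.
$$
Also $\mathbb E[\tau\mid Q]\le\mathcal T$. The vector $\Xi=\Xi(s^{\rm d})$ has standard deviation at most $\sigma_{\rm mb}+L_\ell$. By Cauchy–Schwarz,
$$
\|\mathbb E[\Xi\mid Q]-\mathbb E\Xi\|=\frac{\|\mathbb E[(\mathbf 1_Q-1+p)(\Xi-\mathbb E\Xi)]\|}{1-p}\le(\sigma_{\rm mb}+L_\ell)\sqrt{\frac p{1-p}} .
$$
Therefore
$$
\|\mathbb E\Xi\|\le11L_wL_sL_h\mathcal T+\sqrt2\,\bar\kappa^{1/4}(\sigma_{\rm mb}+L_\ell)\sqrt{\mathcal T}. \tag{13}
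$$

**Smoothed trajectory.** Let $\|W'-W\|=t\le1$ and $s'=s^{\rm s}(W';\xi)$. Apply Lemma 1 with $u=u^{\rm d}(W;\xi)$ and
$$
v=[u(s',W';\xi)-u(s',W;\xi)]+[u(s',W;\xi)-u^{\rm d}(W;\xi)] .
$$
Here $e=|s'-s^{\rm d}(W;\xi)|$, and we may take $c=L_wt$ and $L=L_u$. With $A=11\bar\kappa L_s\mathcal T$,
$$
|E(W')|\le\frac{L_s}2(1+\pi^2\kappa+\pi^2L_hL_wt)\mathcal T\le\frac A2+5L_sL_hL_w\mathcal T\,t .
$$
The gradient of $E$ is $L'$-Lipschitz on this unit ball, where $L'=L_\delta+L_\ell$. Moving a distance $t$ in the direction of $\nabla E(W)$ gives
$$
t\|\nabla E(W)\|-\frac{L't^2}2\le E(W')-E(W)\le A+5L_sL_hL_w\mathcal T\,t .
$$
Taking $t=\min\{1,\sqrt{2A/L'}\}$ yields
$$
\|\nabla E(W)\|\le A+\sqrt{2AL'}+5L_sL_hL_w\mathcal T .
$$
Adding (13) gives $\mathcal B_2$. ∎

## E Proofs of Theorems 1 and 2

Since $F_\delta(W^\circ)\ge F_\delta(\bar W)$, Proposition 5 gives
$$
F(W_K)-F(W^\circ)\le F_\delta(W_K)-F_\delta(\bar W)+L_s\mathcal R(W_K)+L_s\mathcal R(W^\circ).
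$$
Take expectations and apply Proposition 1. Bounding $b_k$ by Proposition 5 proves (6). Bounding it by Proposition 6 proves the corresponding statement of Theorem 2.

The first inequality in (7) is Jensen's inequality. For the second, if $\|\psi\|\le\theta$, then $r\le\|\psi\|\le\tau$. Otherwise $\tau>\theta$, so $r\le\tau\min\{\Lambda_\star/\sqrt\theta,\sqrt M/\theta\}$.

For ATan, $\Lambda_\star\le2.34\,\bar\kappa^{1/2}$ and $\theta^{-1/2}\le2.11\,\bar\kappa^{1/4}$. Hence (7) gives $\mathcal R\le5\omega$. ∎

## F Proof of Theorem 3

### F.1 From Trajectory Error to Training Error

**Lemma 2.** *Consider a network satisfying Assumption 3(1) whose potentials do not depend on $W$. Put $r_\xi=\|s^{\rm d}_\xi-s^{\rm s}_\xi\|$ and $\bar r=\mathbb E_\xi r_\xi$. For any $0<\varrho<\bar r$, there is a loss with $W\in\mathcal U=\mathbb R^2$ and an open disc of initial points such that the assumptions of Theorem 1 hold, $W_k=W_0$ for all $k$, and $F(W_0)-F(\bar W)\ge\mathsf E(\varrho)$.*

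*Proof.* Write $W=(w_1,w_2)$. Choose $w_*\in(\Gamma\varrho/\mu,\Gamma\bar r/\mu)$ and $\lambda\in(L_s\varrho/\bar r,L_s)$. On a small closed disc around $(w_*,0)$, prescribe
$$
\phi_0(W)=\lambda-\frac{\mu}{2\bar r}(w_1^2-w_*^2).
$$
For a small enough disc, $\phi_0$ is $\Gamma$-Lipschitz and bounded by $L_s$. Prescribe $\phi_0=-\lambda$ on a unit disc around a point $\bar W$ of the axis $w_1=0$, chosen so that the discs are at least $2L_s/\Gamma$ apart.

The function is $\Gamma$-Lipschitz on the union of the discs. Extend it by $\inf_{W'}\{\phi_0(W')+\Gamma\|W-W'\|\}$, truncate at $\pm L_s$, and convolve with a symmetric mollifier of small radius. The resulting smooth function $\phi$ satisfies $|\phi|\le L_s$, $\|\nabla\phi\|\le\Gamma$ and $\phi(\bar W)=-\lambda$. On a smaller open disc $\mathcal O$ around $(w_*,0)$, it equals $\phi_0-\varepsilon$, where the constant $\varepsilon$ can be made arbitrarily small.

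By (9), $r_\xi>0$. Let $c_\xi=(s^{\rm d}_\xi-s^{\rm s}_\xi)/r_\xi$ and define
$$
\ell(s,W;\xi)=\frac{\mu r_\xi}{2\bar r}w_1^2+\phi(W)\langle c_\xi,s-s^{\rm s}_\xi\rangle .
$$
Then $F_\delta=\mu w_1^2/2$ and $F=F_\delta+\bar r\phi$. Assumptions 1, 4 and 5 hold, with $L_\delta=\mu$ and minimizer $\bar W$. Since $J_W=0$, both SG and LocalZO return $\nabla_W\ell$, which is $\Gamma$-Lipschitz in $s$.

On $\mathcal O$, every sample direction equals
$$
\frac{r_\xi}{\bar r}\big[(\mu w_1,0)+\bar r\nabla\phi(W)\big]=0 .
$$
So the iterates stay fixed, and Assumption 2 holds with zero variance. Finally, for small $\varepsilon$,
$$
F(W_0)-F(\bar W)=\frac{\mu w_*^2}2+\bar r(2\lambda-\varepsilon)\ge\mathsf E(\varrho).\qquad∎
$$

Part (a) follows by applying Lemma 2 to the network of Proposition 2, with one sample and $\mathcal T=\tau$.

### F.2 All Gains and Tails for ATan

By Lemma 2, it suffices to construct a network with mean tail at most $\mathcal T$ and $\bar r>\omega(\kappa,\mathcal T)/14$.

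**Case $\kappa<1$.** Take $N=\lceil\mathcal T\rceil$ uncoupled nodes, each with tail $\mathcal T/N$. Then
$$
\bar r=\frac{\mathcal T}{2\sqrt N}\ge\frac{\min\{\mathcal T,\sqrt{\mathcal T}\}}{2\sqrt2}=\frac{\omega}{2\sqrt2}.
$$

**Case $\kappa\ge1$ and $\mathcal T\ge\tau_0:=5/\sqrt\kappa$.** Let $a=L_u/(5\sqrt\kappa)$ and $N=\lfloor\kappa\mathcal T\rfloor$. Consider the chain
$$
u_1=-a,\qquad u_2=-a+L_us_1,\qquad u_{i+1}=-L_u/2+L_us_i\quad(2\le i\le N+1).
$$
It satisfies Assumption 3(1), and its hard trajectory is silent. By (10),
$$
\tau\le\frac{20}{\pi^2\sqrt\kappa}+\frac{4N}{\pi^2\kappa}\le\mathcal T,\qquad s_1^{\rm s}\ge\frac1{2+\pi^2L_ha}\ge\frac1{4\sqrt\kappa}.
$$
Thus $L_us_1^{\rm s}\ge a$, and induction gives $s_i^{\rm s}\ge\frac12$ for all $i\ge2$. Hence
$$
\bar r\ge\tfrac12\sqrt{N+1}\ge\tfrac12\sqrt{\kappa\mathcal T}\ge\omega/2 .
$$

**Case $\kappa\ge1$ and $\mathcal T<\tau_0$.** Use $n=\lceil2\tau_0/\mathcal T\rceil\le3\tau_0/\mathcal T$ samples. One sample uses the preceding chain with tail budget $\tau_0$. The others use the same weights, with input currents so negative that their tails are at most $\mathcal T/2$. The mean tail is at most $\tau_0/n+\mathcal T/2\le\mathcal T$, and
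$$
\bar r\ge\frac{\sqrt{\kappa\tau_0}}{2n}\ge\frac{\kappa^{3/4}\mathcal T}{6\sqrt5}>\frac{\omega}{14}.
$$
This proves part (b). ∎
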